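# THE SHARP ITERATION COMPLEXITY OF NON-CONSERVATIVE SINKHORN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In non-conservative optimal transport (NC-OT), only a fraction $m_{ij}$ of the mass sent along an edge arrives. The NC-Sinkhorn algorithm of Acharya et al. (2026) converges to the entropic optimum, but its $O(\delta^{-2})$ bound for feasibility tolerance $\delta$ was proved only for a sequential variant. We determine the worst-case complexity of NC-Sinkhorn itself, up to absolute constants. Let $\Lambda=(\max c-\min c)/\varepsilon+\log(M+1)$, and let $\kappa\in[1,\infty]$ be the largest ratio of two preservation factors at one destination. The algorithm first meets the tolerance after
$$\Theta\big(\Lambda\,\delta^{-1}\min\{\kappa^{1/3},\delta^{-1/2}\}\big)$$
iterations. Thus $O(\Lambda\delta^{-3/2})$ iterations suffice even when $m$ has zeros, and the exponent $3/2$ is optimal. The upper bound allows inexact column solves, and the lower bound needs only five sources. The residual can rise again after meeting the tolerance. The worst-case time until it stays below $\delta$ is $\Theta(\Lambda\delta^{-1}\min\{\kappa^{1/2},\delta^{-1}\})$.

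## 1 INTRODUCTION

Entropic regularization reduces discrete optimal transport (OT) to matrix scaling, which Sinkhorn's algorithm solves by normalizing rows and columns in turn (Cuturi, 2013). The number of iterations needed to reach marginal error $\delta$ was bounded by $O(\delta^{-2})$ (Altschuler et al., 2017) and then by $O(\delta^{-1})$ (Dvurechensky et al., 2018). Both bounds are linear in the ratio of the cost range to the regularization $\varepsilon$.

Non-conservative OT (Kováčová et al., 2025) lets each edge lose part of its load and prescribes only the proportions of what arrives. Acharya et al. (2026) introduced NC-Sinkhorn for the entropic problem and proved that it converges. They also proved an $O(\delta^{-2})$ bound for a different method, which projects onto one constraint at a time. We ask how many iterations NC-Sinkhorn needs, and whether dissipation makes it slower than classical Sinkhorn.

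**Challenges.** The classical $O(\delta^{-1})$ argument needs a sup-norm bound on the dual potentials. In NC-OT no such bound holds uniformly in $m$, because the potentials can reach order $\kappa\Lambda$. Large $\kappa$ occurs in basic models. The leakage laws $m=e^{-kd}$ and $m=\max\{0,1-kd\}$ of Kováčová et al. (2025), with $d$ a travel time, can make $\kappa$ exponentially large or infinite. The residual also fails to be monotone, so the first accurate iterate may come long before the last inaccurate one.

Our contributions are:

- *A faster rate for NC-Sinkhorn itself.* The tolerance is met within $40\Lambda\delta^{-1}\min\{\kappa^{1/3},\delta^{-1/2}\}$ iterations (Theorem 1). The bound does not depend on the number of sources or on the smallest marginal weights. Column solves need only relative accuracy $\delta/8$.
- *Guarantees at every iterate*, both for the residual and for the relative entropy to the optimal plan (Theorem 2).
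- *Matching lower bounds* for both iteration counts, jointly in $\Lambda$, $\kappa$ and $\delta$ (Theorem 3). Dissipation therefore raises the worst-case exponent of $1/\delta$ in the stopping time from $1$ to exactly $3/2$.

### 1.1 RELATED WORK

The closest work is Acharya et al. (2026). Besides the results above, it proves geometric convergence for a safeguarded Newton implementation, with a problem-dependent contraction factor. Eckstein & Lakhal (2025) prove geometric convergence for general proportional fitting when the log-densities are bounded. Such results describe a fixed instance as $\delta\to0$, whereas our bounds are uniform over instances.

For two-block KL projections, Peyré (2026) proves a dual gap of $O(U^2/t)$ when the plan masses are bounded and $U$ bounds the log-scalings in a quotient sup norm. Pinsker's inequality turns this into $O(U/\delta)$ iterations. Since $U$ has order $\kappa\Lambda$ on the instances of Section 4, this route gives at best $O(\kappa\Lambda/\delta)$. Theorem 1 replaces $\kappa$ by $\kappa^{1/3}$ and stays finite at $\kappa=\infty$. For classical scaling of matrices with zeros, Wang (2026b) obtains an $O(1/t)$ rate with instance-dependent constants.

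We use several known ideas. Bounding residuals by dual progress goes back at least to Altschuler et al. (2017), and the quadratic recursion for the dual gap is used by Dvurechensky et al. (2018). Last-iterate bounds from monotonicity appear in Léger (2021) and Ghosal & Nutz (2025). Our proximal description of the iteration is related to those of Léger & Aubin-Frankowski (2023) and Laude & Patrinos (2025). Wang (2026a) showed that balanced Sinkhorn has a piecewise linear "cold" limit as $\varepsilon\to0$. We use a limit of this kind and prove the NC-OT statement that we need. The main new ingredients are the window inequality (Lemma 6) and the instances that attain it.

## 2 BACKGROUND

**Non-conservative optimal transport.** Let $\mu\in\mathbb R^N$ and $\nu\in\mathbb R^M$ be probability vectors with positive entries. The costs $c_{ij}$ are finite, $m_{ij}\in[0,1]$, and each destination $j\ge1$ has some $m_{ij}>0$. There may also be a sink column $j=0$ with $m_{i0}=0$. All our results hold with or without it. For a plan $\pi\ge0$, put $C_j=\sum_i m_{ij}\pi_{ij}$ and $S=\sum_jC_j$. The constraints are
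$$\pi\mathbf 1=\mu,\qquad C_j=\nu_jS\quad(1\le j\le M).\tag{1}$$
Functions, products and inequalities of vectors are entrywise, and $|p|=\sum_ip_i$ for $p\ge0$.

**Entropic regularization.** Let $K_{ij}=e^{-c_{ij}/\varepsilon}$ and $\mathrm{KL}(p\|p')=\sum\big(p\log(p/p')-p+p'\big)$. The entropic optimum $\pi^\star$ minimizes $\mathrm{KL}(\pi\|K)$ subject to (1). Let $H=\{\ell\in\mathbb R^M:\langle\nu,\ell\rangle=0\}$, with the convention $\ell_0=0$. By the Lagrange conditions, a feasible plan of the form $u_iK_{ij}e^{m_{ij}\ell_j}$ with $\ell\in H$ equals $\pi^\star$.

**NC-Sinkhorn.** Define $x_i(\ell)=\log\sum_jK_{ij}e^{m_{ij}\ell_j}$, where the sum includes the sink if there is one. Start from $\ell^0=0$ and write $x^t=x(\ell^t)$. Iteration $t\ge0$ has two steps.

1. **Row update:** set $u^t=\mu e^{-x^t}$.
2. **Column update:** let $\ell^{t+1}$ minimize the total mass $W_t(\ell)=\langle\mu,e^{x(\ell)-x^t}\rangle$ over $H$.

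The resulting plan is $\pi^t_{ij}=u^t_iK_{ij}e^{m_{ij}\ell_j^{t+1}}$. The function $W_t$ is strictly convex. It is coercive on $H$, because $\max_j\ell_j\to\infty$ as $\|\ell\|\to\infty$ there. Since $\partial W_t/\partial\ell_j=C_j$, its minimizer is the solution of $C_j=\nu_jS$ in $H$. This is the system solved by the coupled Newton loop of Acharya et al. (2026).

**Parameters and iteration counts.** Set
$$\Lambda=\frac{\max c-\min c}{\varepsilon}+\log(M+1),\qquad \kappa=\max_{j\ge1}\frac{\max_im_{ij}}{\min_im_{ij}}\in[1,\infty].$$
Let $r^t=\pi^t\mathbf 1$ and $\delta_t=\|r^t-\mu\|_1$. After an exact column update, $\delta_t$ is the total violation of (1), and $\pi^t$ is the exact entropic optimum for the source marginal $r^t$. We study
$$T_{\rm stop}(\delta)=\min\{t:\delta_t\le\delta\},\qquad T_{\rm settle}(\delta)=\min\{t:\delta_{t'}\le\delta\text{ for all }t'\ge t\}.$$
The first is the running time of the algorithm with a residual test. The second is the budget needed without one.

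## 3 THE COMPLEXITY OF NC-SINKHORN

We rewrite an iteration as one minimization over a fixed convex set, and then state the bounds.

### 3.1 THE ITERATION AS A PROXIMAL STEP

Each $x_i(\cdot)$ is convex, so the set
$$X=\{x\in\mathbb R^N:x\ge x(\ell)\text{ for some }\ell\in H\}$$
is convex. An exact iteration reads
$$x^{t+1}=\arg\min_{x\in X}\langle\mu,e^{x-x^t}\rangle,\qquad r^t=\mu e^{x^{t+1}-x^t}.\tag{2}$$
The optimality condition is
$$\langle r^t,x-x^{t+1}\rangle\ge0\qquad(x\in X).\tag{3}$$

Two facts drive the analysis. First, every $\ell\in H$ has a nonnegative coordinate, so $X$ is bounded below independently of $m$. This keeps the iterates in an $L^1(\mu)$ ball of radius $\Lambda$. Their average velocity over $\tau$ steps is therefore $O(\Lambda/\tau)$.

Second, (3) forces the current velocity $\log(r^t/\mu)$ to be close to this average, unless the *mass defect* $d_t=1-|r^t|$ drops during those steps. While $\delta_t>\delta$, the defect must then drop by $\Omega(\delta^2)$ every $O(\Lambda/\delta)$ iterations. The defects sum to at most $\Lambda$, which allows only $O(\delta^{-1/2})$ such windows.

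### 3.2 CONVERGENCE

**Theorem 1** (Iteration complexity of NC-Sinkhorn). *Let $0<\delta\le1$. Suppose each column update is exact or, more generally, returns $\ell^{t+1}\in H$ such that*
$$W_t(\ell^{t+1})\le W_t(\ell^t),\qquad |C_j-\nu_jS|\le\tfrac{\delta}{8}\,C_j\quad(1\le j\le M),\tag{4}$$
*with $C_j$ and $S$ evaluated at $\pi^t$. Then*
$$T_{\rm stop}(\delta)\le 40\,\frac{\Lambda}{\delta}\,\min\{\kappa^{1/3},\delta^{-1/2}\}.$$

The proof is in Appendix A.2. Under (4), the column violations sum to at most $\delta/8$, so the returned plan meets every constraint to within $\delta$. The portfolio and language-model experiments of Acharya et al. (2026) have $\kappa<2$, and there the bound is $O(\Lambda/\delta)$. The next result controls all iterates.

**Theorem 2** (Every iterate). *With exact column updates, for all $t\ge0$,*
$$\delta_t\le\min\left\{\sqrt{\frac{2\Lambda}{t+1}},\ \frac{12\sqrt\kappa\,\Lambda}{t+1}\right\},\qquad \mathrm{KL}(\pi^\star\|\pi^t)\le\frac{16\kappa\Lambda^2}{t+1}.$$
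*In particular, $T_{\rm settle}(\delta)\le12\Lambda\delta^{-1}\min\{\kappa^{1/2},\delta^{-1}\}$.*

This follows the classical last-iterate argument, with an $L^2(\mu)$ bound on the potentials in place of a sup-norm bound (proof in Appendix A.3). Neither iteration count can be improved.

**Theorem 3** (Matching lower bounds). *There is an absolute constant $c_\star>0$ with the following property. For every $\bar\kappa\in[1,\infty]$ and $0<\delta\le1/20$, and for each inequality below, there are data $(\mu,\nu,m,c)$ with $N\le5$ and $\kappa\le\bar\kappa$ on which exact NC-Sinkhorn satisfies that inequality for all sufficiently small $\varepsilon$:*
$$T_{\rm stop}(\delta)\ge c_\star\frac\Lambda\delta\min\{\bar\kappa^{1/3},\delta^{-1/2}\},\qquad T_{\rm settle}(\delta)\ge c_\star\frac\Lambda\delta\min\{\bar\kappa^{1/2},\delta^{-1}\}.$$
*Both inequalities remain true if the residual is measured by $\|r^t-\mu\|_\infty$.*

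The instances are described in Section 4, and the proof is in Appendices A.4 and A.5.

**Scope.** We count outer iterations. Theorem 1 covers any inner descent method run until (4) holds, including Newton's method with an Armijo safeguard. It does not cover a fixed number of Newton steps taken without this test. The data in Theorem 3 depend on $\delta$, so the theorem is consistent with geometric convergence on each fixed instance. It is a lower bound for NC-Sinkhorn and says nothing about other solvers.

## 4 HARD INSTANCES

By Section 3.1, residuals average out over $O(\Lambda/\delta)$ iterations. An instance that takes longer to stop must keep changing the direction of its residual. We describe informally how five sources achieve this.

**The mechanism.** Sources 1, 2 and 3 have equal mass and carry the residual. Source 5 has mass of order $1/\kappa$, and its potential climbs to order $\kappa\Lambda$. Sources 4 and 5 share a destination at which their preservation factors are $1/\kappa$ and $1$. This makes the potential of source 4 climb $\kappa$ times more slowly, so it serves as a clock. At prescribed clock readings, one further destination switches its supplier from source 4 to one of the first three sources. Each switch raises that source's load by order $\delta$.

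**A rotating residual.** If $n$ switches visit sources 1, 2, 3 cyclically, the residual moves around a triangle that avoids the origin. Each phase lasts order $\Lambda/\delta$ iterations. The construction uses $\kappa=n^3$ and needs $n^2\delta$ to be small. This gives the bound on $T_{\rm stop}$.

**A late burst.** A single switch can instead be delayed for order $n\Lambda/\delta$ iterations. This uses $\kappa=n^2$ and needs $n\delta$ to be small. It gives the bound on $T_{\rm settle}$, with twelve destinations.

## 5 CONCLUSION

We determined the worst-case stopping and settling times of NC-Sinkhorn up to absolute constants. For bounded $\kappa$, both have the classical order $\Lambda/\delta$. For unrestricted preservation maps, they have orders $\Lambda\delta^{-3/2}$ and $\Lambda\delta^{-2}$.

**Limitations and future work.** We do not quantify how small $\varepsilon$ must be in Theorem 3, and better bounds may hold when $\Lambda$ is small compared with $1/\delta$. We also do not bound the number of inner Newton steps needed to reach (4). The sharp complexity for separable preservation maps remains open.

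## SUPPLEMENTARY MATERIAL

Appendices A.1 to A.3 prove the upper bounds. Appendices A.4 and A.5 prove the lower bounds and can be read independently of them.

## A PROOFS AND THEORETICAL DETAILS

### A.1 POTENTIALS, INEXACT SOLVES AND THE WINDOW INEQUALITY

Adding a constant to all costs changes none of the plans. In Appendices A.1 to A.3 we therefore take $\max c=0$, so that $K_{ij}\ge1$ and $\sum_jK_{ij}\le e^\Lambda$. Note that $\Lambda\ge\log2$. We regard the iteration as continuing indefinitely.

The identity $r^t=\mu e^{x^{t+1}-x^t}$ also holds for inexact updates. Since $W_t(\ell^t)=1$, condition (4) gives $d_t=1-|r^t|\ge0$. Let $\hat r^t$ be the row marginal that an exact update from $x^t$ would produce, and put $\hat d_t=1-|\hat r^t|\ge d_t$. Condition (3) for that exact update can be rewritten as
$$\mathrm{KL}(\hat r^t\|p)\le|p|-|\hat r^t|\qquad\text{for }p=\mu e^{x-x^t},\ x\in X.\tag{5}$$

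We use Pinsker's inequality in the form
$$\|p-p'\|_1^2\le2\,\mathrm{KL}(p\|p')\qquad\text{if }|p|,|p'|\le1.\tag{6}$$
It follows from Cauchy–Schwarz and the standard bound $z\log z-z+1\ge3(z-1)^2/(2z+4)$.

**Lemma 4** (Potentials and dual gap). *The function $\langle\mu,x(\ell)\rangle$ has a minimizer $\ell^\star$ on $H$. Put $x^\star=x(\ell^\star)$ and $G_t=\langle\mu,x^t-x^\star\rangle$. Then*
$$x^t\ge0,\qquad\langle\mu,x^t\rangle\le\Lambda,\qquad0\le G_t\le\Lambda,\qquad G_t-G_{t+1}\ge d_t.$$
*If $\kappa<\infty$, then also $\hat d_t\ge G_t^2/(16\kappa\Lambda^2)$.*

*Proof.* For $\ell\in H$, let $a_i=\max_{j\ge1}m_{ij}\ell_j$. Some $\ell_j$ with $j\ge1$ is nonnegative, so
$$0\le a_i\le x_i(\ell)\le a_i+\Lambda.\tag{7}$$
As $\|\ell\|\to\infty$ in $H$ we have $\max_ia_i\to\infty$, so a minimizer exists. From $\log z\le z-1$,
$$G_t-G_{t+1}=-\langle\mu,\log(r^t/\mu)\rangle\ge d_t\ge0.$$
Together with (7), which gives $x^0\le\Lambda\mathbf 1$, this proves the four displayed claims.

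Now let $\kappa<\infty$. We have $a_i\le\kappa a_{i'}$ for all $i,i'$. Indeed, if $a_i=m_{ij}\ell_j>0$, then $\ell_j>0$ and $a_i\le\kappa m_{i'j}\ell_j$. Averaging over $i'$ gives $a_i\le\kappa\langle\mu,x(\ell)\rangle$. Hence the entries of $x^t$ and $x^\star$ lie in $[0,2\kappa\Lambda]$. For $z=x^\star-x^t$ we obtain
$$\|z\|_\infty\le2\kappa\Lambda,\qquad\langle\mu,z^2\rangle\le2\kappa\Lambda\,\langle\mu,x^t+x^\star\rangle\le4\kappa\Lambda^2.$$
Take $\lambda=G_t/(8\kappa\Lambda^2)\in[0,1]$. Then $x^t+\lambda z\in X$ and $\|\lambda z\|_\infty\le1/4$. Using $e^w\le1+w+w^2$ for $|w|\le1$,
$$1-\hat d_t\le\langle\mu,e^{\lambda z}\rangle\le1-\lambda G_t+4\lambda^2\kappa\Lambda^2=1-\frac{G_t^2}{16\kappa\Lambda^2}.\qquad\square$$

**Lemma 5** (The inner test). *Condition (4) implies $\hat d_t\le d_t+\delta^2/64$.*

*Proof.* For $j\ge1$, put $\bar\pi_j=\sum_i\pi^t_{ij}$ and $\theta_j=\nu_jS/C_j$. Let $z\in H$ and $w_j=z_jC_j/\bar\pi_j$. Then $\sum_j\bar\pi_j\theta_jw_j=S\langle\nu,z\rangle=0$. Jensen's inequality in each column gives
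$$W_t(\ell^{t+1}+z)-W_t(\ell^{t+1})\ge\sum_{j\ge1}\bar\pi_j\big(e^{w_j}-1-\theta_jw_j\big).$$
For every $w$ and every $\theta>0$,
$$e^w-1-\theta w\ge\theta-1-\theta\log\theta\ge-(\theta-1)^2.$$
The claim follows from $|\theta_j-1|\le\delta/8$ and $\sum_j\bar\pi_j\le1$. $\square$

**Lemma 6** (Window inequality). *Suppose $\hat d_t\le d_t+\eta$. For an integer $\tau\ge1$, let $\bar d$ be the average of $d_t,\dots,d_{t+\tau-1}$. Then $\bar d\le d_t+\eta$ and*
$$\delta_t\le\frac{2\Lambda}{\tau}+\sqrt{2\eta}+\sqrt{2(d_t+\eta-\bar d)}.$$

*Proof.* Let $\bar r=\mu e^{(x^{t+\tau}-x^t)/\tau}$. This is the entrywise geometric mean of $r^t,\dots,r^{t+\tau-1}$, so $|\bar r|\le1-\bar d\le1$. Apply (5) at the points $x^t+(x^{t+\tau}-x^t)/\tau$ and $x^{t+1}$, both of which lie in $X$:
$$0\le\mathrm{KL}(\hat r^t\|\bar r)\le d_t+\eta-\bar d,\qquad\mathrm{KL}(\hat r^t\|r^t)\le\eta.$$
Since $x^t,x^{t+\tau}\ge0$, we have $(\mu-\bar r)_+\le\mu x^t/\tau$. As $|\bar r|\le|\mu|$, Lemma 4 gives
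$$\|\mu-\bar r\|_1\le2\,|(\mu-\bar r)_+|\le2\Lambda/\tau.$$
Now use (6) and the triangle inequality along $r^t,\hat r^t,\bar r,\mu$. $\square$

### A.2 PROOF OF THEOREM 1

Suppose $\delta_t>\delta$ for $0\le t<T$, where $T\ge1$. Take $\eta=\delta^2/64$ and $\tau=\lceil8\Lambda/\delta\rceil\le10\Lambda/\delta$. By Lemma 5, Lemma 6 applies, and its first two terms are each at most $\delta/4$. For $t<T$ it follows that
$$d_t-\bar d>\frac{\delta^2}8-\frac{\delta^2}{64}>\frac{\delta^2}{10}.$$
So for every $t<T$ there is an index $t'$ with
$$t<t'<t+\tau,\qquad d_t\ge d_{t'}+\delta^2/10.\tag{8}$$

We claim that $d_t\ge\delta^2(T-t)/(10\tau)$ for all $t$. This is trivial for $t\ge T$, and it follows from (8) by downward induction for $t<T$. Summing and using Lemma 4,
$$G_t\ge\sum_{t'=t}^{T-1}d_{t'}\ge\frac{\delta^3(T-t)^2}{200\Lambda}\qquad(0\le t\le T).\tag{9}$$
At $t=0$, the bound $G_0\le\Lambda$ gives $T\le15\Lambda\delta^{-3/2}$.

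Now suppose $\kappa<\infty$, and put $V=32\kappa\Lambda^2$. For $t<T$, (8) gives $d_t\ge\eta$, so $d_t\ge\hat d_t/2$. Lemma 4 then yields $G_t-G_{t+1}\ge G_t^2/V$. Hence $1/G_{t+1}\ge1/G_t+1/V$ as long as $G_{t+1}>0$. Since $G_0\le V$,
$$G_t\le\frac V{t+1}\qquad(0\le t\le T).\tag{10}$$
Compare (9) and (10) at $t=\lfloor T/2\rfloor$. Both $T-t$ and $t+1$ are at least $T/2$, so $T^3\le51200\,\kappa\Lambda^3/\delta^3$. Thus $T\le40\kappa^{1/3}\Lambda/\delta$. $\square$

### A.3 PROOF OF THEOREM 2

Here $\hat r^t=r^t$. Lemma 6 with $\eta=0$ and $\tau=2$ shows that $d_t$ is nonincreasing. Taking $x=x^t$ in (5) and applying (6) gives $\delta_t^2\le2d_t$. Since $\sum_td_t\le\Lambda$, we get $\delta_t^2\le2\Lambda/(t+1)$.

If $\kappa<\infty$, the argument for (10) applies at all times with $V=16\kappa\Lambda^2$. For $t'=\lfloor t/2\rfloor$,
$$d_t\le\frac{G_{t'}}{t-t'+1}\le\frac{64\kappa\Lambda^2}{(t+1)^2},$$
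which gives the second residual bound.

Finally, stationarity of $\ell^\star$ on $H$ says that the plan $\mu_ie^{-x_i^\star}K_{ij}e^{m_{ij}\ell_j^\star}$ satisfies (1). It therefore equals $\pi^\star$. Writing $S^\star$ for its preserved mass,
$$\mathrm{KL}(\pi^\star\|\pi^t)=G_t+S^\star\langle\nu,\ell^\star-\ell^{t+1}\rangle-d_t=G_t-d_t\le\frac{16\kappa\Lambda^2}{t+1}.\qquad\square$$

### A.4 THE LIMIT OF SMALL REGULARIZATION

From now on the updates are exact and the costs are not normalized. Fix data with $m_{ij}>0$ for all $j\ge1$. Let $P$ be the set of $z\in\mathbb R^N$ for which some $g\in H$ satisfies $z_i\ge m_{ij}g_j-c_{ij}$ for all $i,j$. Eliminating $g$ gives
$$P=\Big\{z:\ \sum_{j\ge1}\nu_j\min_i\frac{z_i+c_{ij}}{m_{ij}}\ge0,\quad z_i\ge-c_{i0}\text{ for all }i\Big\},\tag{11}$$
where the last conditions are absent without a sink. Put $\varepsilon'=\varepsilon\log(M+1)$. Comparing a log-sum-exp with its largest term shows that
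$$P+\varepsilon'\mathbf 1\subseteq\varepsilon X\subseteq P.\tag{12}$$

Consider a continuous map $y:[0,L]\to P$ with $y(0)=0$ and constant velocity $v^k$ on each phase $[s_k,s_{k+1}]$, where $0=s_0<\dots<s_{q+1}=L$. We call $y$ a *cold path* if the vectors $\rho^k=\mu e^{v^k}$ satisfy
$$\langle\rho^k,z-y(s)\rangle\ge0\qquad(z\in P,\ s_k\le s\le s_{k+1}).\tag{13}$$
Applying (13) between the two ends of a phase gives $\langle\rho^k,v^k\rangle=0$.

**Lemma 7** (The iterates follow a cold path). *Suppose $\min_jc_{ij}$ is the same for all sources, and let $y$ be a cold path. Let $\varepsilon\to0$ along a sequence, with indices $0\le t_\varepsilon\le L/\varepsilon$ such that $\varepsilon t_\varepsilon\to s$ and $r^{t_\varepsilon}\to r$. Then $\langle r,z-y(s)\rangle\ge0$ for all $z\in P$.*

*Proof.* Write $y^t=\varepsilon x^t$. By (3) and (12), $\langle r^t,z+\varepsilon'\mathbf 1-y^{t+1}\rangle\ge0$ for $z\in P$. It therefore suffices to prove
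$$\max_{0\le t\le L/\varepsilon}\|y^{t+1}-y(\varepsilon t)\|_\infty\to0.\tag{14}$$

**The first iterate.** The entries of $y^0$ differ by at most $\varepsilon'$. Comparing $y^1$ with $\varepsilon'\mathbf 1\in\varepsilon X$ in (2) gives $y_i^1\le2\varepsilon'+\varepsilon\log(1/\mu_i)$. Also $\langle\rho^0,y^1\rangle\ge0$ by (12) and (13). Since $\rho^0>0$, we get $y^1\to0$.

**One phase.** Let $t_k=1+\lfloor s_k/\varepsilon\rfloor$, and assume inductively that $y^{t_k}\to y(s_k)$. Write $v=v^k$, $\rho=\rho^k$, $R=s_{k+1}-s_k$, and
$$\zeta^t=y^{t_k+t}-y(s_k)-\varepsilon tv,\qquad w^t=(\zeta^{t+1}-\zeta^t)/\varepsilon.$$
Then $\zeta^0\to0$. For all $t\ge0$ we have $\langle\rho,\zeta^t\rangle\ge0$ and $r^{t_k+t}=\rho e^{w^t}$. Row marginals are at most $1$, so $w^t_i\le-\log\rho_i$. This bounds each coordinate of $\zeta^t$ from above, and $\langle\rho,\zeta^t\rangle\ge0$ then bounds it from below. Thus
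$$\|\zeta^t\|_\infty\le C\big(\|\zeta^{t'}\|_\infty+\varepsilon(t-t')\big)\qquad(0\le t'\le t),\tag{15}$$
where $C$ depends only on $\rho$. In particular, $\zeta^t$ is uniformly bounded for $\varepsilon t\le R+\varepsilon$.

Fix $0<R'<R$, and take $\varepsilon\le R-R'$ and $\varepsilon t\le R'$. Put $R_t=R-\varepsilon t$. By (12) and convexity,
$$y^{t_k+t}+\frac{\varepsilon}{R_t}\big(y(s_{k+1})+\varepsilon'\mathbf 1-y^{t_k+t}\big)\in\varepsilon X.$$
Using this point as a competitor in (2) gives
$$e^{-\varepsilon'/R_t}\langle\rho,e^{w^t}\rangle\le\langle\rho,e^{-\zeta^t/R_t}\rangle.$$
Let $\Psi(z)=\langle\rho,e^z-\mathbf 1-z\rangle$. Since $\langle\rho,e^{w^t}\rangle\le1$ and $\langle\rho,\zeta^t\rangle\ge0$, it follows that
$$\langle\rho,w^t\rangle+\Psi(w^t)\le\Psi(-\zeta^t/R_t)+\varepsilon'/R_t.$$

Multiply by $\varepsilon$ and sum over $t<T$, where $\varepsilon T\le R'$. The linear terms add up to $\langle\rho,\zeta^T-\zeta^0\rangle\ge-o(1)$. Since $\Psi$ is convex and $\Psi(0)=0$,
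$$R\,\Psi\Big(\frac{\zeta^T-\zeta^0}{R}\Big)\le\varepsilon\sum_{t<T}\Psi(w^t)\le\varepsilon\sum_{t<T}\Psi(-\zeta^t/R_t)+o(1),$$
uniformly in $T$. On bounded sets, $\Psi(z)$ lies between two positive multiples of $\|z\|_\infty^2$. Hence
$$\|\zeta^T\|_\infty^2\le o(1)+C'\varepsilon\sum_{t<T}\|\zeta^t\|_\infty^2,$$
with $C'$ independent of $\varepsilon$ and $T$. The discrete Gronwall inequality gives $\zeta^t\to0$ uniformly for $\varepsilon t\le R'$. By (15),
$$\limsup_{\varepsilon\to0}\ \max_{\varepsilon t\le R+\varepsilon}\|\zeta^t\|_\infty\le C(R-R').$$
Letting $R'\uparrow R$ proves (14) on this phase. It also gives $y^{t_{k+1}}\to y(s_{k+1})$, which completes the induction. $\square$

### A.5 PROOF OF THEOREM 3

We choose a path first and then build an instance for which it is a cold path. Put $h=20\delta\le1$. Let $n\ge10$ be an integer, let $q\in\{1,n\}$, and assume
$$qnh\le1/100.\tag{16}$$
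Set $B=qn^2$ and $\mu=\bar\mu\,(1,1,1,1,1/B)$, where $\bar\mu=1/(4+1/B)\ge1/5$.

**Step 1: the path.** Let $i(k)\in\{1,2,3\}$ be congruent to $k$ modulo $3$. Define $p^k\in\mathbb Z^3$ by
$$p^k=p^{k-1}+3\mathbf e_{i(k)}-\mathbf 1\qquad(1\le k\le q),$$
where $\mathbf e_i$ is a coordinate vector. We use two schedules.

- *Rotation.* Take $q=n$ and $p^0=(-1,0,1)$, and give every phase length $1/h$. Then $p^k$ cycles through $(-1,0,1)$, $(1,-1,0)$ and $(0,1,-1)$.
- *Burst.* Take $q=1$ and $p^0=0$, with phase lengths $n/h$ and $1/h$. Then $p^1=(2,-1,-1)$.

In both cases $L=(n+1)/h$, the entries of $p^k$ sum to zero, and $\|p^k\|_2^2\le6$. Put $\omega_k=4nh(2q-k)$, so that $\omega_k\le0.08$ and $4h/n\le\omega_k/B\le8h/n$. Define
$$v^k=\big(hp_1^k-\sigma_k,\ hp_2^k-\sigma_k,\ hp_3^k-\sigma_k,\ \omega_k/B,\ \omega_k\big),$$
where $\sigma_k\in[0,10h/n]\subseteq[0,h]$ is chosen so that $\langle\mu e^{v^k},v^k\rangle=0$.

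To see that $\sigma_k$ exists, write this inner product as $\bar\mu f(\sigma_k)$, with
$$f(\sigma)=\sum_{i\le3}(hp_i^k-\sigma)e^{hp_i^k-\sigma}+\frac{\omega_k}B\big(e^{\omega_k/B}+e^{\omega_k}\big).$$
For $|z|\le1$ we have $z\le ze^z\le z+2z^2$. Hence $f(0)>0$, while
$$f(10h/n)\le-30h/n+18h^2+18h/n<0.$$

Let $y$ start at $0$ and follow these velocities. In either schedule, the terms $hp_i^k$ contribute at most $2$ in absolute value to $y_i(s)$. Since $L\le1.1n/h$,
$$|y_i(s)|\le13\quad(i\le4),\qquad y_5(s)=By_4(s)\ge0.\tag{17}$$

**Step 2: the normals.** Rescale $\rho^k=\mu e^{v^k}$ to $D^k=e^{kh+\sigma_k}\rho^k/\bar\mu$. Explicitly,
$$D_i^k=e^{h(p_i^k+k)}\ \ (i\le3),\qquad D_4^k=e^{kh+\sigma_k+\omega_k/B},\qquad BD_5^k=e^{kh+\sigma_k+\omega_k}.$$
By (16), all these exponents lie in $[-0.1,0.1]$, and the last two are nonnegative. From phase $k-1$ to phase $k$, the only one of the first three coordinates that changes is $i(k)$. Its exponent rises by $3h$. Define
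$$\alpha_k=D^k_{i(k)}-D^{k-1}_{i(k)},\qquad Q_k=D_4^k+BD_5^k,\qquad\gamma_k=Q_{k-1}-Q_k.$$
In the same transition, the exponent of $BD_5$ falls by an amount in $[4nh-2h,4nh]$. The exponent of $D_4$ falls by an amount in $[-2h,h]$. The mean value theorem and $n\ge10$ give
$$2h\le\alpha_k\le4h,\qquad3nh\le\gamma_k\le5nh.\tag{18}$$

**Step 3: a concave function with these supergradients.** Put
$$\beta=\Big(D_1^0,D_2^0,D_3^0,\frac12,\frac1{2B}\Big),\qquad A=Q_q-1\ge1,\qquad\Gamma=\sum_{k=1}^q\gamma_ky_4(s_k).$$
By (16)–(18), $0\le\Gamma\le1$. Define
$$\Phi(z)=\Gamma+\langle\beta,z\rangle+A\min\{z_4,z_5/B\}+\sum_{k=1}^q\min\big\{\alpha_k(z_{i(k)}-y_{i(k)}(s_k)),\ \gamma_k(z_4-y_4(s_k))\big\}.$$
We call the $k$-th term of the last sum *switch $k$*. Along the path, its first argument minus its second vanishes at $s_k$. This difference has slope at most
$$4h\cdot2h-3nh\cdot4h/n<0.$$
So the second argument is strictly smaller before $s_k$, and the first is strictly smaller afterwards. In particular, $\Phi(0)=0$.

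We claim that $D^k$ is a supergradient of $\Phi$ at every point of the closed phase $k$. Use the first argument in switches $1,\dots,k$ and the second argument in the others. The two arguments of $\min\{z_4,z_5/B\}$ agree on the path. Give them weights $1-\theta$ and $\theta$, where $\theta=(BD_5^k-\frac12)/A\in[0,1]$.

The resulting supergradient has coordinates $D^k_i$ for $i\le3$, by the definition of the $\alpha$'s. Its fifth coordinate is $(\frac12+\theta A)/B=D_5^k$. Its fourth coordinate is
$$\tfrac12+(1-\theta)A+(Q_k-Q_q)=Q_k-BD_5^k=D_4^k.$$
This proves the claim. Since $\langle D^k,v^k\rangle=0$, the function $\Phi$ is constant along each phase, and so vanishes on the whole path. Therefore
$$\langle D^k,z-y(s)\rangle\ge\Phi(z)\qquad(z\in\mathbb R^5,\ s_k\le s\le s_{k+1}).\tag{19}$$

**Step 4: the NC-OT instance.** Split the affine part of $\Phi$ into ten terms:
$$\Gamma+\langle\beta,z\rangle=\sum_{i=1}^5\Big[\frac{\beta_i}2(z_i-13)+\frac{\beta_i}2\Big(z_i+13+\frac{2\Gamma}{|\beta|}\Big)\Big].$$
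This writes $\Phi$ as a sum of $M=q+11$ terms,
$$\Phi(z)=\sum_{j=1}^M\min_{i\in I_j}a_{ij}(z_i+c_{ij}),$$
where $a_{ij}>0$ and each $I_j$ has one or two elements. By (17) and $|\beta|\ge2$, these costs lie in $[-13,14]$. Every source has a cost equal to $-13$.

Let $a_j=\min_{i\in I_j}a_{ij}$, and take $\nu_j$ proportional to $a_j$. Set
$$m_{ij}=a_j/a_{ij}\quad(i\in I_j),\qquad m_{ij}=1/B,\ \ c_{ij}=40\quad(i\notin I_j).$$
If there is a sink, set $c_{i0}=40$. The preservation factors take the values $1$, $1/B$ and $\alpha_k/\gamma_k$, and (18) gives $\alpha_k/\gamma_k\ge2/(5n)\ge1/B$. Hence $\kappa=B$. The cost range is $53$, and every source has minimum cost $-13$.

Restricting the $j$-th minimum in (11) to $I_j$ turns the sum into a positive multiple of $\Phi$. So $P\subseteq\{\Phi\ge0\}$.

Each $I_j$ contains a source with $m_{ij}=1$. On the path, the restricted minimum is therefore at most $13B+14$. A source outside $I_j$ contributes $B(y_i+40)\ge27B$, which is strictly larger. The sink constraints are also strict on the path. Thus $P$ and $\{\Phi\ge0\}$ coincide in a neighborhood of the path. By (19), $y$ is a cold path, and Lemma 7 applies.

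**Step 5: the residual.** Call a time $s\in[s_k,s_{k+1}]$ *unbalanced* if there are $i,i'\le3$ with $p_i^k>p_{i'}^k$ such that no switch involving $i$ or $i'$ occurs at $s$. In the rotation every $s\in[0,L]$ is unbalanced, because the entries of $p^k$ are distinct and at most one of the three sources is excluded. In the burst, $s=L$ is unbalanced.

Let $s$ be unbalanced. Near $y(s)$, the function $\Phi$ is affine in $(z_i,z_{i'})$ with slopes $D_i^k$ and $D_{i'}^k$. So for small $\xi>0$,
$$y(s)\pm\xi\big(\mathbf e_i/D_i^k-\mathbf e_{i'}/D_{i'}^k\big)\in P.$$
Any limit $r$ as in Lemma 7 then satisfies $r_i/D_i^k=r_{i'}/D_{i'}^k$, and hence $r_i\ge e^hr_{i'}$. Since $\mu_i=\mu_{i'}=\bar\mu$,
$$\|r-\mu\|_\infty\ge\bar\mu\tanh(h/2)>h/20=\delta.\tag{20}$$

It follows that in the rotation, for all small $\varepsilon$, we have $\|r^t-\mu\|_\infty>\delta$ for every $0\le t\le L/\varepsilon$. Otherwise the violating pairs $(\varepsilon t,r^t)$ would have a limit point as $\varepsilon\to0$, contradicting (20). In the burst, the same argument applies to $t=\lfloor L/\varepsilon\rfloor$.

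For small $\varepsilon$ we also have $\Lambda\le54/\varepsilon$. Thus $T_{\rm stop}$ for the rotation and $T_{\rm settle}$ for the burst are at least
$$\frac L\varepsilon\ge\frac{(n+1)\Lambda}{1080\,\delta}.\tag{21}$$

**Step 6: the choice of $n$.** For the rotation and the burst respectively, take
$$n=\big\lfloor\min\{\bar\kappa^{1/3},(2000\delta)^{-1/2}\}\big\rfloor,\qquad n=\big\lfloor\min\{\bar\kappa^{1/2},(2000\delta)^{-1}\}\big\rfloor.$$
Then (16) holds and $B\le\bar\kappa$. If $n\ge10$, the theorem follows from (21).

If $n<10$, the corresponding minimum in Theorem 3 is at most an absolute constant. It then suffices to show $T_{\rm stop}=\Omega(\Lambda/\delta)$ with $\kappa=1$, since $T_{\rm settle}\ge T_{\rm stop}$. Take $N=M=2$, $m_{ij}=1$ for $j\ge1$, $\mu=(\frac12,\frac12)$ and $\nu_1=e^h\nu_2$. Let $c_{11}=c_{22}=0$, and let all other costs be $3$.

Put $v_i=\log(2\nu_i)-\mathrm{KL}(\nu\|\mu)$. Then $\mu e^v$ is proportional to $\nu$, $\langle\nu,v\rangle=0$ and $v_1-v_2=h$. So the path $y(s)=sv$ stays in $[-1,1]^2$ for $0\le s\le1/h$. By (11), $P\subseteq\{z:\langle\nu,z\rangle\ge0\}$, and the two sets coincide near the path. Hence $y$ is a cold path, and every limit $r$ in Lemma 7 satisfies $r_1=e^hr_2$.

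Inequality (20) now holds with $\bar\mu=\frac12$. For small $\varepsilon$ we have $\Lambda\le4/\varepsilon$, and the argument of Step 5 gives
$$T_{\rm stop}(\delta)\ge\frac1{h\varepsilon}\ge\frac{\Lambda}{80\,\delta}.\qquad\square$$
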